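# The Eigenvector Correlator of Non-Hermitian Random Matrices: a Short Proof under Factorization, and Factorization under Ginibre Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janik, Nörenberg, Nowak, Papp and Zahed expressed the diagonal eigenvector correlator through the off-diagonal elements of the generalized Green's function, assuming large-$N$ factorization. We prove their theorem by one change of variables in the resolvent, with no determinants. The proof covers all ensembles with simple eigenvalues and an integrable correlator. An example shows that the factorization assumption cannot be dropped. In a separate argument we prove the formula without that assumption for $A+\sqrt t\,G$, where $t>0$, $G$ is a complex Ginibre matrix independent of $A$, and the singular values of $z-A$ have a non-random limiting distribution.

## I. Introduction

The overlaps of left and right eigenvectors of non-Hermitian random matrices have been studied intensively since the work of Chalker and Mehlig [1]; see e.g. [2–4]. A basic tool is the formula of Janik, Nörenberg, Nowak, Papp and Zahed [5]. It equates the diagonal correlator $O(z)$, at large $N$, with a product of two elements of the generalized Green's function.

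The derivation in [5] has two parts. An identity at finite $N$ is obtained from Laplace expansions of a regularized determinant. The average of a product of two traces is then assumed to factorize. The shortest derivation we know is that of Belinschi, Nowak, Speicher and Tarnowski [6, Sec. 2]. They transform a $2N\times2N$ determinant to the eigenvector basis, expand it in principal minors, and keep the dominant term. Esaki, Katori and Yabuoku [7, Prop. 1.5] gave a rigorous proof of the finite-$N$ identity for matrix Brownian motion.

In this paper we show that the determinant is unnecessary. Rescaling the resolvent at an eigenvalue reduces the identity to one elementary integral. A single bound justifies both the limit and the ensemble average, which are treated formally in [5, 6]. Reading the overlap off the pole of the resolvent is a known idea. It gives the area of small pseudospectra ([2, Sec. 3.6], [8, Lemma 3.2]) and a replica identity in [4].

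We then examine the factorization step. It contains an exchange of two limits, and it fails for some ensembles. We justify it for a self-averaging ensemble plus independent complex Ginibre noise of fixed strength. The key is that $O(z)$ then counts the eigenvalues of another matrix in a disc, which yields a convexity property. We have not found this argument in the literature.

The resulting value of $O(z)$ was predicted by Burda, Grela, Nowak, Tarnowski and Warchoł [9], who took the formula of [5] as an input. Exact integral representations are known for normal [10] and finite-rank [11] deformations of Ginibre's ensemble. Regularization by Ginibre noise follows Śniady [12].

Section II fixes the notation. Section III states the results and applies them to the models of [5]. Appendix A is the whole replacement for the proofs in [5, 6]. Appendix B treats the factorization step and is not needed for Appendix A.

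## II. Ginibre's ensemble and the two observables

Ginibre's ensemble consists of complex $N\times N$ matrices $G$ with the law
$$
P(G)\,dG\propto e^{-N\,\mathrm{Tr}\,G^\dagger G}\,dG .\tag{1}
$$
Throughout, $\langle\cdot\rangle$ is the ensemble average and $\|X\|^2=\mathrm{Tr}\,X^\dagger X$.

A matrix $M$ with simple eigenvalues has biorthogonal eigenvectors, $\langle L_a|R_b\rangle=\delta_{ab}$. We write
$$
M=\sum_a\lambda_aP_a,\qquad P_a=|R_a\rangle\langle L_a|,\qquad O_{aa}=\langle L_a|L_a\rangle\langle R_a|R_a\rangle=\|P_a\|^2 .\tag{2}
$$
The diagonal correlator is the measure
$$
O(z)=\frac1N\Big\langle\sum_aO_{aa}\,\delta^{(2)}(z-\lambda_a)\Big\rangle .\tag{3}
$$
For the ensemble (1), Chalker and Mehlig found $O(z)\simeq\frac N\pi(1-|z|^2)$ in the unit disc.

Let $\sigma_1,\dots,\sigma_N$ be the singular values of $z-M$. For $\epsilon>0$ put
$$
m_\epsilon(z)=\frac1N\sum_j\frac{\epsilon}{\sigma_j^2+\epsilon^2}.\tag{4}
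$$
With $X=z-M$, the generalized resolvent $\begin{pmatrix}X&i\epsilon\\ i\epsilon&X^\dagger\end{pmatrix}^{-1}$ has off-diagonal blocks $-i\epsilon(X^\dagger X+\epsilon^2)^{-1}$ and $-i\epsilon(XX^\dagger+\epsilon^2)^{-1}$. Each has normalized trace $-im_\epsilon$. The off-diagonal elements of the Green's function are therefore
$$
\mathcal G_{q\bar q}=\mathcal G_{\bar qq}=-i\lim_{\epsilon\to0}\lim_{N\to\infty}\langle m_\epsilon(z)\rangle .\tag{5}
$$
The order of the limits matters, since at fixed $N$ we have $m_\epsilon(z)\to0$ off the spectrum.

## III. The formula and its range of validity

The formula of [5] is
$$
\lim_{N\to\infty}\frac\pi N\,O(z)=-\mathcal G_{q\bar q}\,\mathcal G_{\bar qq}.\tag{6}
$$
The factorization used there, with its limits written out, is
$$
\lim_{N\to\infty}\lim_{\epsilon\to0}\langle m_\epsilon^2\rangle=\lim_{\epsilon\to0}\lim_{N\to\infty}\langle m_\epsilon\rangle^2 .\tag{7}
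$$
Unless a point $z$ is specified, the limits on the left of (6), (7) and (9) are taken after integration against continuous functions of compact support.

**Theorem 1.** *(a) If $M$ has simple eigenvalues and $\varphi$ is bounded and continuous, then*
$$
\lim_{\epsilon\to0}\int\varphi(z)\,m_\epsilon(z)^2\,d^2z=\frac\pi{N^2}\sum_aO_{aa}\,\varphi(\lambda_a).\tag{8}
$$
*(b) Consider any ensemble with almost surely simple eigenvalues and with $\int O(z)\,d^2z<\infty$ for each $N$. Then, for each $N$,*
$$
\lim_{\epsilon\to0}\langle m_\epsilon(z)^2\rangle=\frac\pi N\,O(z).\tag{9}
$$
*Consequently, when the limits (5) exist, formula (6) holds if and only if the factorization (7) holds.*

This is the theorem of [5], and (9) is its finite-$N$ identity. No invariance or independence is required. Appendix A also gives a local version, for ensembles in which $O$ is infinite on the real axis or which have multiple zero modes.

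Assumption (7) cannot be omitted. Let $M$ be the direct sum of two independent Ginibre matrices of size $N/2$. Its $O(z)$ and $\langle m_\epsilon\rangle$ equal those of a single block. For $|z|<1$, Theorem 2 below, applied to one block, gives
$$
\frac\pi NO(z)\to\tfrac12(1-|z|^2),\qquad -\mathcal G_{q\bar q}\mathcal G_{\bar qq}=1-|z|^2 .
$$
Conjugating $M$ by a Haar unitary changes neither side. Moreover $\mathrm{Var}\,m_\epsilon\to0$ at fixed $\epsilon$, by (B7). So unitary invariance and concentration at fixed $\epsilon$ do not imply (7). A factor $\frac12$ also occurs for complex symmetric Gaussian matrices [4, 13].

Ginibre noise of any fixed strength removes this obstruction. Call an ensemble $A$ *self-averaging at $z$* if the empirical eigenvalue distribution $\mu_N$ of $(z-A)^\dagger(z-A)$ converges weakly, in probability, to a non-random probability measure $\mu$. The matrices $A$ may be deterministic, and need not be normal or bounded in norm.

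**Theorem 2.** *Let $M=A+\sqrt t\,G$, where $t>0$ is fixed and $G$ has the law (1) and is independent of $A$.*

*(a) For every $N$, the correlator of $M$ is the continuous function*
$$
O(z)=\frac1{\pi t}\Big\langle\#\{j:\ |\zeta_j|^2<t\}\Big\rangle,\tag{10}
$$
*where $\zeta_1,\dots,\zeta_N$ are the eigenvalues of $G^{-1}(z-A)$.*

*(b) If $A$ is self-averaging at $z$, the limits (5) exist for $M$, and (6) holds at the point $z$. Both sides equal $u/t^2$. Here $u=0$ if $\int x^{-1}d\mu(x)\le1/t$, and otherwise $u$ is the positive root of*
$$
\int\frac{d\mu(x)}{x+u}=\frac1t .\tag{11}
$$

*(c) If in addition the limits (5) exist for $A$ at $z$, with values $\mathcal G^A$, then*
$$
\lim_{t\to0}\lim_{N\to\infty}\frac\pi N\,O(z)=-\mathcal G^A_{q\bar q}\,\mathcal G^A_{\bar qq}.\tag{12}
$$

Since the count in (10) is at most $N$, we recover the bound $O(z)\le N/(\pi t)$ of [8, Thm. 1.5]. Part (b) confirms Eqs. (39)–(40) of [9]. The direct sum above shows that the noise in (12) cannot in general be set to zero first.

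We now turn to the four models of [5], writing $[y]_+=\max(y,0)$. Ginibre's ensemble has $A=0$ and $t=1$, so that $u=[1-|z|^2]_+$.

For the two-level model, $t=1$ and $A$ is Hermitian with eigenvalues $\pm c$ of equal multiplicity. With $p=|z|^2+c^2+u$, Eq. (11) reads $p^2-c^2(z+\bar z)^2=p$. Hence
$$
\frac\pi NO(z)\to\Big[\tfrac12\Big(1+\sqrt{1+4c^2(z+\bar z)^2}\Big)-|z|^2-c^2\Big]_+ .\tag{13}
$$

For the elliptic ensemble with $0\le\tau<1$, take $t=1-\tau$ and $A=\sqrt\tau H$, with $H$ from the GUE. The semicircle law gives self-averaging. Put $\gamma=\sqrt{(\mathrm{Im}\,z)^2+u}$, and let $g$ be the limiting normalized trace of the resolvent of $A$ at $\mathrm{Re}\,z+i\gamma$. Then $\tau g+1/g=\mathrm{Re}\,z+i\gamma$, and (11) reads $-\mathrm{Im}\,g=\gamma/t$. The latter is equivalent to $|g|=1$, in which case $\mathrm{Re}\,g=\mathrm{Re}\,z/(1+\tau)$. Therefore
$$
\frac\pi NO(z)\to\Big[1-\frac{(\mathrm{Re}\,z)^2}{(1+\tau)^2}-\frac{(\mathrm{Im}\,z)^2}{(1-\tau)^2}\Big]_+ .\tag{14}
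$$
Multiplying $M$ by $i$ covers $-1<\tau<0$. These three results agree with [5] and use no factorization assumption.

The fourth model, open chaotic scattering, has no Ginibre component. We do not prove (7) for it. Without added noise, its formula remains conditional on factorization, as in [5].

## IV. Summary

For ensembles with simple eigenvalues and an integrable correlator, the finite-$N$ identity of [5] follows from rescaling the resolvent at its poles. The large-$N$ formula is then equivalent to the factorization (7), which can fail. For a self-averaging ensemble plus independent complex Ginibre noise of fixed strength, the formula holds pointwise with no further assumption.

## Appendix A: Proof of Theorem 1

Off the spectrum, put
$$
Q=\epsilon\,(z-M)^{-1}=\sum_b\frac{\epsilon P_b}{z-\lambda_b}.
$$
The singular values of $Q$ are $\epsilon/\sigma_j$, so
$$
N\epsilon\,m_\epsilon=f(Q),\qquad f(Q):=\mathrm{Tr}\,\frac{Q^\dagger Q}{1+Q^\dagger Q}\le\min(N,\|Q\|^2).\tag{A1}
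$$
Divide the plane into cells $C_a$ according to the nearest eigenvalue. In $C_a$ substitute $z=\lambda_a+\epsilon w$, so that $N^2m_\epsilon^2\,d^2z=f(Q)^2\,d^2w$.

In this cell $\|Q\|\le K/|w|$, where $K=\sum_b\|P_b\|$. Thus $f(Q)^2$ is dominated by $\min(N,K^2/|w|^2)^2$, whose integral over the plane is $2\pi NK^2$.

As $\epsilon\to0$, the rescaled cell fills the plane and $Q\to P_a/w$. This matrix has rank one, with singular value $\sqrt{O_{aa}}/|w|$. Dominated convergence gives
$$
N^2\int_{C_a}\varphi\,m_\epsilon^2\,d^2z\ \longrightarrow\ \varphi(\lambda_a)\int\Big(\frac{O_{aa}}{|w|^2+O_{aa}}\Big)^2d^2w=\pi\,O_{aa}\,\varphi(\lambda_a).\tag{A2}
$$
Summing over $a$ proves (8).

The left side of (A2) is at most $2\pi NK^2\sup|\varphi|$ in modulus, and $K^2\le N\sum_bO_{bb}$. Under the hypothesis of (b) this bound has a finite mean, so the limit commutes with the average. This proves (9). The left sides of (6) and (7) agree by (9), and the right sides agree by (5). ∎

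*Remark (local version).* Let $\varphi$ have compact support in an open disc $D$. Then (9) holds against $\varphi$ provided the eigenvalues in $D$ are almost surely simple, $\int_DO<\infty$, and $\langle\|M\|^{2N}\rangle<\infty$.

To see this, fix $N+1$ disjoint annuli concentric with $D$, lying between $\mathrm{supp}\,\varphi$ and $\partial D$. One contains no eigenvalue; let $\Gamma$ be its middle circle. By Cramer's rule, $\|(z-M)^{-1}\|\le C(1+\|M\|)^{N-1}$ on $\Gamma$, with $C$ non-random. Subtract the poles inside $\Gamma$ and apply the maximum principle. The holomorphic remainder is bounded inside $\Gamma$ by
$$
B=C'\Big[(1+\|M\|)^{N-1}+\sum_{\lambda_a\in D}\|P_a\|\Big],
$$
with $C'$ non-random. Now repeat the proof with the cells of the eigenvalues inside $\Gamma$. If there are none, use the centre of $D$ with $P=0$. The constant $K=\sum_{\lambda_a\in D}\|P_a\|+B\,\mathrm{diam}\,D$ works on $\mathrm{supp}\,\varphi$, and $\langle K^2\rangle<\infty$.

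## Appendix B: Proof of Theorem 2

We first take $A$ deterministic. Put $Y=z-A$ and $X=z-M=Y-\sqrt t\,G$, and define the potential
$$
\Phi_N(t,\epsilon)=\frac1N\Big\langle\log\frac{\det(X^\dagger X+\epsilon^2)}{\det(Y^\dagger Y+1)}\Big\rangle .\tag{B1}
$$
Both sides of (6) will be expressed through its first derivatives.

### 1. The correlator as a derivative

Let $\epsilon>0$ and $S=(X^\dagger X+\epsilon^2)^{-1}$. The derivative of $\log\det(X^\dagger X+\epsilon^2)$ in $\bar X_{jk}$ is $(XS)_{jk}$. The derivative of this in $X_{jk}$ is $(1-XSX^\dagger)_{jj}S_{kk}$. Since $1-XSX^\dagger=\epsilon^2(XX^\dagger+\epsilon^2)^{-1}$, the sum over $j,k$ equals $N^2m_\epsilon^2$.

The Gaussian density of $X$ obeys the heat equation with generator $\frac1N\sum_{j,k}\partial_{X_{jk}}\partial_{\bar X_{jk}}$. Hence
$$
\partial_t\Phi_N=\langle m_\epsilon^2\rangle,\qquad\partial_\epsilon\Phi_N=2\langle m_\epsilon\rangle .\tag{B2}
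$$
The first relation is the averaged form of [7, Eq. (1.36)].

As $\epsilon\downarrow0$, the function $\log\det(X^\dagger X+\epsilon^2)$ decreases to $\log|\det X|^2$, which is integrable against every Gaussian density. For $t>0$, let $\partial_t$ act on the density of $X$. Dominated convergence then shows that $\Phi_N(t,0)$ is differentiable and that $\langle m_\epsilon^2\rangle\to\partial_t\Phi_N(t,0)$, locally uniformly in $z$.

By (8) and Fatou's lemma, $O$ has finite mass on the closed unit disc. So $\sum_aO_{aa}$ is Lebesgue integrable over the ball $\|M\|\le1$. It is unchanged by rescaling $M$, and is therefore integrable against every Gaussian density. Theorem 1(b) now applies and gives
$$
\frac\pi N\,O(z)=\partial_t\Phi_N(t,0),\tag{B3}
$$
which is continuous in $z$.

### 2. Convexity

We have $\det X=\det G\,\prod_j(\zeta_j-\sqrt t)$. The law of $G$ is invariant under $G\to e^{i\theta}G$, which rotates all the $\zeta_j$. By Jensen's formula, the mean over $\theta$ of $\log|e^{-i\theta}\zeta-\sqrt t|^2$ is $\max(\log t,\log|\zeta|^2)$. Thus
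$$
\Phi_N(t,0)=\mathrm{const}+\frac1N\Big\langle\sum_j\max\big(\log t,\log|\zeta_j|^2\big)\Big\rangle ,\tag{B4}
$$
with a constant independent of $t$. Differentiating and using (B3) proves (10).

Equation (B4) also shows that $\Phi_N(t,0)$ is convex in $\log t$. Likewise $\Phi_N(t,\epsilon)$ is convex in $\log\epsilon$, because each $\log(\sigma_j^2+\epsilon^2)$ is.

### 3. The limit of the potential

Assume $\mu_N\to\mu$. For $r>0$,
$$
\Phi_N(0,r)\to\ell(r):=\int\log\frac{x+r^2}{x+1}\,d\mu(x),
$$
since the integrand is bounded and continuous. By monotonicity in $r$, the convergence is locally uniform. Set $\ell(0)=\ell(0+)$, which may be $-\infty$.

For $t>0$ and $\epsilon\ge0$, consider the Hopf–Lax expression of [9],
$$
\Psi(t,\epsilon)=\max_{r\ge0}\Big[\ell(r)-\frac{(r-\epsilon)^2}t\Big].
$$
The bracket is strictly concave in $r^2$. It tends to $-\infty$ as $r\to\infty$, locally uniformly in $(t,\epsilon)$, because $\ell(r)\le\log(1+r^2)$. So the maximizer $r_*$ is unique, and $r_*$ and $\Psi$ are continuous up to $\epsilon=0$.

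An increment of $\Psi$ lies between the increments of the bracket at the old and at the new maximizer. We may therefore differentiate at fixed $r=r_*$:
$$
\partial_t\Psi=v^2,\qquad\partial_\epsilon\Psi=2v,\qquad v(t,\epsilon):=\frac{r_*-\epsilon}t .\tag{B5}
$$

We claim that $\Phi_N\to\Psi$. The method is to complete a square along a path, as in Guerra's sum rules for mean-field models [14]. Let $\eta(s)>0$ be a $C^1$ path with $\eta(0)=r$ and $\eta(t)=\epsilon>0$. By (B2),
$$
\Phi_N(t,\epsilon)=\Phi_N(0,r)+\int_0^t\Big[\mathrm{Var}\,m+(\langle m\rangle+\dot\eta)^2-\dot\eta^2\Big]ds,\tag{B6}
$$
where $m$ stands for $m_{\eta(s)}$ at noise strength $s$.

*Lower bound.* A straight path gives $\Phi_N(t,\epsilon)\ge\Phi_N(0,r)-(r-\epsilon)^2/t$ for every $r>0$. This persists as $\epsilon\downarrow0$. Hence $\liminf\Phi_N\ge\Psi$ for all $\epsilon\ge0$.

*Upper bound.* The function $\sigma\mapsto\eta/(\sigma^2+\eta^2)$ is $\eta^{-2}$-Lipschitz. Ordered singular values satisfy $\sum_j(\sigma_j(X)-\sigma_j(X'))^2\le\|X-X'\|^2$ [15]. So $m$ is $N^{-1/2}\eta^{-2}$-Lipschitz in $X$. By the Gaussian Poincaré inequality [16], an $L$-Lipschitz function of independent real Gaussians of variance $\kappa$ has variance at most $\kappa L^2$. Here $\kappa=s/(2N)$, so
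$$
\mathrm{Var}\,m\le\frac s{2N^2\eta^4}.\tag{B7}
$$
Now solve $\dot\eta=-\langle m\rangle$ backwards from $\eta(t)=\epsilon>0$. Since $0<m\le1/\eta$, the solution exists on $[0,t]$ and stays in $[\epsilon,\epsilon+t/\epsilon]$. The square in (B6) vanishes, and $\int_0^t\dot\eta^2ds\ge(r-\epsilon)^2/t$. Hence
$$
\Phi_N(t,\epsilon)\le\max_{\epsilon\le r\le\epsilon+t/\epsilon}\Big[\Phi_N(0,r)-\frac{(r-\epsilon)^2}t\Big]+\frac{t^2}{4N^2\epsilon^4},
$$
and $\limsup\Phi_N\le\Psi$ for $\epsilon>0$. The case $\epsilon=0$ follows from $\Phi_N(t,0)\le\Phi_N(t,\epsilon)$ and the continuity of $\Psi$. This proves the claim.

### 4. Exchange of the limits

If differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge too, being squeezed between difference quotients. Apply this in $\log t$ at $\epsilon=0$, and in $\log\epsilon$ at fixed $t$. By (B2), (B3) and (B5),
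$$
\frac\pi N\,O(z)\to v(t,0)^2,\qquad\langle m_\epsilon(z)\rangle\to v(t,\epsilon).\tag{B8}
$$
Since $v$ is continuous at $\epsilon=0$, this is (6). The number $u=r_*(t,0)^2$ maximizes $\ell(\sqrt u)-u/t$ over $u\ge0$. This gives its description in part (b), and $v(t,0)^2=u/t^2$.

For random $A$, condition on $A$. The two conditional quantities in (B8) are bounded by $1/t$ and $1/\epsilon$. Part (a) follows by averaging. Part (b) follows by bounded convergence, because every subsequence has a further subsequence along which $\mu_N\to\mu$ almost surely.

For part (c), put $h(\epsilon)=\int\epsilon\,(x+\epsilon^2)^{-1}d\mu(x)$, so that $\mathcal G^A_{q\bar q}=\mathcal G^A_{\bar qq}=-ih(0+)$. If $\int x^{-1}d\mu<\infty$, then $h(0+)=0$, and $u=0$ for small $t$. Otherwise (11) gives $0<u\le t$ and $\sqrt u/t=h(\sqrt u)$, which tends to $h(0+)$ as $t\to0$. In both cases $u/t^2\to h(0+)^2$, which is (12). ∎

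## References

[1] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81** (1998) 3367.

[2] P. Bourgade and G. Dubach, *The distribution of overlaps between eigenvectors of Ginibre matrices*, arXiv:1801.01219.

[3] M. Osman, *Universality for diagonal eigenvector overlaps of non-Hermitian random matrices*, arXiv:2409.16144.

[4] Z. Chen, Z. Xiao and S. Ryu, *Universal eigenvector statistics of non-Hermitian random matrices*, arXiv:2609.22079.

[5] R. A. Janik, W. Nörenberg, M. A. Nowak, G. Papp and I. Zahed, *Correlations of eigenvectors for non-Hermitian random-matrix models*, Phys. Rev. E **60** (1999) 2699.

[6] S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, *Squared eigenvalue condition numbers and eigenvector correlations from the single ring theorem*, arXiv:1608.04923.

[7] S. Esaki, M. Katori and S. Yabuoku, *Eigenvalues, eigenvector-overlaps, and regularized Fuglede–Kadison determinant of the non-Hermitian matrix-valued Brownian motion*, arXiv:2306.00300.

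[8] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, arXiv:1906.11819.

[9] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warchoł, Nucl. Phys. B **897** (2015) 421, arXiv:1503.06846.

[10] J. Grela and P. Warchoł, *Full Dysonian dynamics of the complex Ginibre ensemble*, arXiv:1804.09740.

[11] L. Zhang, *Mean eigenvector self-overlap in deformed complex Ginibre ensemble*, arXiv:2407.09163.

[12] P. Śniady, J. Funct. Anal. **193** (2002) 291.

[13] G. Akemann, Y. V. Fyodorov and D. V. Savin, *Spectral density and eigenvector nonorthogonality in complex symmetric random matrices*, arXiv:2511.21643.

[14] F. Guerra, *Sum rules for the free energy in the mean field spin glass model*, Fields Inst. Commun. **30** (2001) 161.

[15] L. Mirsky, Quart. J. Math. Oxford **11** (1960) 50.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013), Ch. 3.
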